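\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Def.}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PU}{\mathsf{P}_{\mathcal{U}}}
\newcommand{\PV}{\mathsf{P}_{\mathcal{V}}}
\newcommand{\Round}{\mathsf{Round}}

\title{Sparse Diagonal CCA with an Oracle-Optimal Spectral Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse diagonal Canonical Correlation Analysis (CCA) is the NP-hard problem of maximizing a bilinear form over pairs of sparse unit vectors. Asteris, Kyrillidis, Koyejo and Poldrack showed that $\widetilde O((2/\epsilon)^r)$ projections onto the feasible sets yield a pair of value at least $\OPT-\epsilon\sigma_1-2\sigma_{r+1}$, where the $\sigma_i$ are the singular values of the input.

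We give an algorithm that attains $(1-\epsilon)\OPT-\sigma_{r+1}$, for $\epsilon\le 1/2$, with $\epsilon^{-(1/2+o(1))r}$ projections and matrix-vector products as $r\to\infty$. It applies to all sign-symmetric constraints that come with a projection oracle. In that model the number of projections is optimal, including the base of the exponential, and the coefficient of $\sigma_{r+1}$ cannot be lowered below $1-\epsilon$. Our analysis gives the coefficient $1-\epsilon+\epsilon/(2r)$. The main ingredient is a sharp, affine-invariant hitting estimate for a Markov chain built from iterated log-Laplace transforms.
\end{abstract}

\section{Introduction}

Studies in neuroimaging and genomics often record two large families of measurements on a small group of subjects and ask how the families are related. Canonical Correlation Analysis \cite{hotelling} answers with two highly correlated linear combinations, one from each family. When variables outnumber samples, the combinations are usually required to be sparse, and the covariance within each family is replaced by the identity \cite{witten}.

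Let $X\in\R^{k\times m}$ and $Y\in\R^{k\times n}$ hold the standardized data, and let $A=X^\top Y$. The resulting problem, \emph{sparse diagonal CCA}, is
\begin{equation}\label{eq:cca}
\OPT=\max_{u\in\cU,\ v\in\cV}u^\top Av,
\end{equation}
where
\begin{equation}\label{eq:sparse}
\cU=\{u\in\R^m:|u|=1,\ \|u\|_0\le s_x\},\qquad
\cV=\{v\in\R^n:|v|=1,\ \|v\|_0\le s_y\}
\end{equation}
and $|\cdot|$ is the Euclidean norm. We allow $A$ to be any real matrix. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>\min\{m,n\}$.

Structured variants replace \eqref{eq:sparse} by group or graph constraints. To cover them, we let $\cU$ and $\cV$ be arbitrary nonempty compact subsets of the unit balls, accessed through oracles
\[
\PU(a)\in\argmax_{u\in\cU}a\cdot u,\qquad \PV(b)\in\argmax_{v\in\cV}b\cdot v .
\]
For sets of unit vectors these are Euclidean projections. For \eqref{eq:sparse} they take linear time.

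The SpanCCA algorithm of Asteris, Kyrillidis, Koyejo and Poldrack \cite[Theorem~1]{akkp} works in this model. After a rank-$r$ singular value decomposition (SVD) and $\widetilde O((2/\epsilon)^r)$ rounds, it returns a feasible pair of value at least
\begin{equation}\label{eq:old}
\OPT-\epsilon\,\sigma_1-2\,\sigma_{r+1}.
\end{equation}
Under sparsity, $\sigma_1$ can exceed $\OPT$ by a factor $\sqrt{mn/(s_xs_y)}$, so \eqref{eq:old} can be vacuous even when $A$ has rank $r$. This paper determines how far each error term, and the running time, can be reduced.

\subsection{Our contributions}

Suppose that $\cU=-\cU$, as is the case for sparsity. We show how to reach the value
\[
(1-\epsilon)\,\OPT-\sigma_{r+1}
\]
with $\epsilon^{-(1/2+o(1))r}$ oracle calls and matrix-vector products (Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform}). This improves \eqref{eq:old} in three ways at once. The first error term becomes relative to $\OPT$, which \cite[Theorem~2]{akkp} achieves only when one vector is unconstrained. The second error term is halved. The base of the exponential drops from $2/\epsilon$ to $1/\sqrt\epsilon$, with no constant in front.

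We also show that the trade-off is optimal in the oracle model (Theorem~\ref{thm:lower}). At rank $r$, a $(1-\epsilon)$-approximation needs $\frac13\epsilon^{-(r-1)/2}$ calls. No number of calls that is independent of the dimensions brings the coefficient of $\sigma_{r+1}$ below $1-\epsilon$.

The main technical contribution is Lemma~\ref{lem:chain}, a sampling result for convex functions. Its price is a factor that is subexponential in $r$ but large, so the main algorithm is of theoretical interest. A much simpler variant, valid without symmetry, attains $\OPT-\epsilon\sigma_1-\sigma_{r+1}$ with $O(r^2\epsilon^{-r/2-1})$ calls (Theorem~\ref{thm:simple}).

\subsection{Related Work}

Searching a principal subspace is an established approach to sparse PCA \cite{pdk}, and it was applied to bilinear problems in \cite{akkp,akpd}. At fixed rank, sparse PCA can be solved exactly in polynomial time, with a degree that grows with the rank \cite{apk,delpia}. Del Pia and Zhou \cite{dz} combine nets with a new linear oracle to handle several components with overlapping supports. Li, Dey and Xie \cite{ldx} give exact formulations of sparse CCA and study low-rank cases. Approximation ratios that depend on the dimension or the sparsity, as in \cite{cpr}, are not comparable with spectral guarantees.

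The exponent $r/2$ has classical sources. Vavasis \cite{vavasis} approximates quadratic programs with few nonconvex directions by solving convex programs on a mesh of width about $\sqrt\epsilon$. Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bi} approximate a convex body by controlling boundary points and their normals together, a device related to the parametrization of monotone graphs by Minty \cite{minty}. Our simple variant adapts these ideas.

The closest results on relative error come from convex geometry. Improving on Barvinok \cite{barvinok}, Nasz\'odi, Nazarov and Ryabogin \cite{nnr} approximate any centered convex body in $\R^r$ within a factor $1-\epsilon$ by $C^r\epsilon^{-(r-1)/2}$ points. Together with the truncation argument of \cite{akkp}, this gives that many candidates, the best of which has value at least $(1-\epsilon)\OPT-2\sigma_{r+1}$. The unspecified constant $C$ comes in part from the Santal\'o inequality and its reverse. For fixed $\epsilon$ we replace $C^r$ by $e^{o(r)}$, although their count is smaller than our bounds when $r$ is fixed and $\epsilon\to0$. With polynomially many queries, Eisenbrand, Rothvoss, Russo and Skorupinski \cite{errs} show that the best factor for convex body containment is $\Theta(r/\log r)$. Our lower bound uses the standard device of hiding a point outside a ball; see \cite{brieden}.

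Markov kernels normalized by a log-Laplace transform appear in the proximal sampler of Gopi, Lee, Liu, Shen and Tian \cite{gopi}. Related iterations and chains arise from the Sinkhorn algorithm \cite{berman,ckp}. Those works concern convergence and mixing, while we need a lower bound on the probability of a rare event. Our simulation of the chain follows the usual analysis of Langevin dynamics with inexact gradients \cite{dk}.

\section{ChainCCA: An Algorithm for Sparse Diagonal CCA}

We first explain the approach informally, then state the algorithm and its guarantees. The analysis reduces the main theorem to a sampling lemma, which is proved in the Appendix.

\subsection{Intuition}

Suppose that $A=F^\top G$, where $F$ and $G$ have $r$ rows. For an optimal pair $(u_\star,v_\star)$, put $x_\star=Fu_\star$ and $y_\star=Gv_\star$.

\paragraph{Guessing one vector.} SpanCCA guesses the direction of $y_\star$ and computes a best response. Its error is bounded linearly in the error of the guess, which leads to a net of mesh $\epsilon$.

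\paragraph{Guessing a midpoint.} If $u$ is a best response to a guess $y$ and $x=Fu$, then the loss is at most $(x_\star-x)\cdot(y_\star-y)$. This product is at most the squared distance between the midpoints $(x+y)/2$ and $(x_\star+y_\star)/2$. So it is enough to guess the midpoint with mesh $\sqrt\epsilon$. However, the radius of the region to be searched depends on the coordinates, and a constant factor in the radius costs an exponential factor in time.

\paragraph{Proposed method.} The product $(x_\star-x)\cdot(y_\star-y)$ does not depend on the choice of coordinates, and we work with it directly. Best responses form the graph of the gradient of a convex function. We approach this graph by a Markov chain that alternates between the $x$-space and the $y$-space at decreasing temperatures. For every even convex function, the chain makes the product small about as often as a Gaussian guess does in the Euclidean case. To handle the part of $A$ beyond rank $r$, we add a quadratic penalty to the best response.

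\subsection{Overview and Guarantees}

As in \cite{akkp}, we assume exact real arithmetic, Gaussian random numbers and an exact truncated SVD. A \emph{step} is one oracle call, one multiplication by $A$ or $A^\top$, or $O(r(m+n))$ arithmetic operations. For \eqref{eq:sparse} with $A=X^\top Y$, a step takes time $O((k+r)(m+n))$.

Fix $1\le r\le\min\{m,n\}$ and write $\sigma=\sigma_{r+1}$ and $\cK=\operatorname{conv}\cU$. Let $U\Sigma V^\top$ be the rank-$r$ truncated SVD of $A$. Put $F=(\Sigma-\sigma I)^{1/2}U^\top$, $G=(\Sigma-\sigma I)^{1/2}V^\top$ and $E=A-F^\top G$. Then
\begin{equation}\label{eq:split}
u^\top Av=Fu\cdot Gv+u^\top Ev\quad(u\in\cK,\ v\in\cV),\qquad \|E\|_{\mathrm{op}}\le\sigma .
\end{equation}
The algorithm first rescales the problem and changes coordinates in $\R^r$, preserving \eqref{eq:split} (Lemma~\ref{lem:normalize}). It then sets
\[
\xi=\frac{\epsilon}{2r},\qquad \epsilon'=\epsilon-\xi,\qquad \mu=\frac{\xi}{10r},
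\]
and uses, for $y\in\R^r$, the penalized best response $u(y)$ and its potential $\psi(y)$:
\begin{equation}\label{eq:psi}
\begin{gathered}
f_y(u)=y\cdot Fu-\frac{\sigma+\mu}{2}|u|^2-\frac\mu2|Fu|^2,\\
u(y)=\argmax_{u\in\cK}f_y(u),\qquad \psi(y)=f_y(u(y))+\frac\mu2|y|^2 .
\end{gathered}
\end{equation}
A point $u\in\cK$ is turned into the feasible pair $\Round(u)=(\PU(Av),v)$, where $v=\PV(A^\top u)$. Algorithm~\ref{alg:main} puts these parts together. Its rounds are independent and can run in parallel.

\begin{algorithm}[ht]
\caption{ChainCCA}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE matrix $A$, rank $r$, accuracy $\epsilon$, number of rounds $T$
\STATE Compute the decomposition \eqref{eq:split} and normalize it by Lemma~\ref{lem:normalize}.
\FOR{$\Lambda=\mu,2\mu,\dots,\lceil 2r/\mu\rceil\mu$ and $i=1,\dots,T$}
\STATE Draw $y'$ from the sampler of Lemma~\ref{lem:chain} for $\psi(\sqrt\Lambda\,\cdot)/\Lambda$ with accuracy $\epsilon'$. Set $y\gets\sqrt\Lambda\,y'$.
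\STATE Compute $\hat u\in\cK$ with $|\hat u-u(y)|\le\mu$ and $|F\hat u-Fu(y)|\le\mu$.
\STATE Record the pair $\Round(\hat u)$.
\ENDFOR
\RETURN the recorded pair $(u_\sharp,v_\sharp)$ of largest value
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A$ be any real $m\times n$ matrix, $\cU=-\cU$ and $\epsilon\in(0,\frac12]$. For a suitable $T$, Algorithm~\ref{alg:main} returns $u_\sharp\in\cU$ and $v_\sharp\in\cV$ that satisfy, with probability at least $2/3$,
\[
u_\sharp^\top Av_\sharp\ \ge\ (1-\epsilon)(\OPT-\sigma_{r+1})-\frac{\epsilon}{2r}\,\sigma_{r+1}\ \ge\ (1-\epsilon)\OPT-\sigma_{r+1}.
\]
It uses one truncated SVD of rank $r+1$ and
\[
\epsilon^{-r/2}\cdot\exp\bigl(O(r^{2/3}\log^3(r/\epsilon))\bigr)
\]
steps.
\end{theorem}

If $\cV$ is symmetric instead of $\cU$, apply the theorem to $A^\top$. Repetition makes the failure probability exponentially small. The next theorem analyzes a variant that guesses a midpoint uniformly from a ball. It covers asymmetric sets and very small $\epsilon$.

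\begin{theorem}\label{thm:simple}
Let $\epsilon\in(0,\frac12]$. After the same SVD, one can find with probability at least $2/3$ a feasible pair of value at least
\begin{enumerate}
\item[(a)] $\OPT-\epsilon\sigma_1-\sigma_{r+1}$ in $O(r^2\epsilon^{-r/2-1})$ steps, for arbitrary $\cU$ and $\cV$;
\item[(b)] $(1-\epsilon)\OPT-\sigma_{r+1}$ in $O(r^2(4r/\epsilon)^{r/2+1})$ steps, if $\cU=-\cU$.
\end{enumerate}
\end{theorem}

Use Theorem~\ref{thm:main} when $\log(1/\epsilon)\le r^{1/10}$, and Theorem~\ref{thm:simple}(b) otherwise. This gives the following.

\begin{corollary}\label{cor:uniform}
If $\cU=-\cU$, the value $(1-\epsilon)\OPT-\sigma_{r+1}$ is reached with probability at least $2/3$ in $\epsilon^{-(1/2+o(1))r}$ steps after the SVD. The term $o(1)$ tends to zero as $r\to\infty$, uniformly in $\epsilon\in(0,\frac12]$ and in the input.
\end{corollary}

\subsection{Analysis}

Fix an optimal pair $(u_\star,v_\star)$. Put $x_\star=Fu_\star$, $y_\star=Gv_\star$ and $\tau=u_\star^\top Ev_\star$, so that $\OPT=x_\star\cdot y_\star+\tau$ and $|\tau|\le\sigma$. The first lemma shows that, thanks to the penalty, the residual $E$ is paid for only once. It uses no property of $F$ and $G$ other than \eqref{eq:split}.

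\begin{lemma}\label{lem:residual}
Let $u\in\cK$ and $y\in\R^r$ satisfy $(F^\top y-\sigma u)\cdot(u_\star-u)\le\zeta$. Then
\[
\OPT-u^\top Av_\star\le(x_\star-Fu)\cdot(y_\star-y)+\frac{\sigma+\tau}{2}+\zeta .
\]
Moreover, for every $u\in\cK$ the value of $\Round(u)$ is at least $u^\top Av_\star$, and it is nonnegative if $\cU=-\cU$.
\end{lemma}

\begin{proof}
Let $h=u_\star-u$ and $e=Ev_\star$. By \eqref{eq:split} and the hypothesis,
\begin{align*}
\OPT-u^\top Av_\star&=Fh\cdot(y_\star-y)+Fh\cdot y+h\cdot e\\
&\le Fh\cdot(y_\star-y)+\zeta+h\cdot(e+\sigma u_\star)-\sigma|h|^2 .
\end{align*}
The last two terms vanish if $\sigma=0$. Otherwise their sum is at most $|e+\sigma u_\star|^2/(4\sigma)\le(\sigma+\tau)/2$. If $\Round(u)=(u',v)$, then $u'^\top Av\ge u^\top Av\ge u^\top Av_\star$, because $u'$ maximizes a linear function over $\cU$ and hence over $\cK$. In the symmetric case $0\in\cK$, so this maximum is nonnegative.
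\end{proof}

In particular, Theorems~\ref{thm:main} and~\ref{thm:simple}(b) hold trivially when $\OPT\le\sigma$. In the remaining case we need coordinates in which everything is polynomially bounded.

\begin{lemma}\label{lem:normalize}
Let $\cU=-\cU$. In $r^{O(1)}$ steps one can divide $A$, $E$ and $\sigma$ by a positive number and replace $F$ and $G$, so that \eqref{eq:split} still holds and
\[
|Fu|\le2\sqrt r\quad(u\in\cK),\qquad |Gv|\le\sqrt r\quad(v\in\cV),\qquad \sigma\le1 .
\]
If $\OPT>\sigma$, then $\OPT\ge\frac12$ after rescaling.
\end{lemma}

\begin{definition}
A function on $\R^r$ is \emph{$L$-regular} if it is even and $L^{-1}$-strongly convex, and has an $L$-Lipschitz gradient.
\end{definition}

\begin{lemma}\label{lem:chain}
There is an absolute constant $L_0$ with the following property. Let $\epsilon\in(0,\frac12]$ and $L\ge\max\{L_0,18r/\epsilon\}$. Let $\psi$ be $L$-regular, and suppose that $\nabla\psi$ can be evaluated to any error $\delta\in(0,1)$ in $(L/\delta)^{O(1)}$ steps. Then in $H=\exp(O(r^{2/3}\log^3L))$ steps one can draw a random $y\in\R^r$ such that
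\[
\Pr\bigl[(x_\star-\nabla\psi(y))\cdot(y_\star-y)\le\epsilon\bigr]\ge\epsilon^{r/2}/H
\]
for every pair $x_\star,y_\star\in\R^r$ with $|x_\star|,|y_\star|\le L$ and $x_\star\cdot y_\star\le1$.
\end{lemma}

The point is that $L$ enters only through $H$, whereas a net would pay $L^{\Theta(r)}$. Lemmas~\ref{lem:normalize} and~\ref{lem:chain} and Theorem~\ref{thm:simple} are proved in Appendix~\ref{app:proofs}. Convex subproblems are solved by the Frank--Wolfe method.

\begin{lemma}[{\cite[Theorem~2]{jaggi}}]\label{lem:fw}
Let $f$ be a concave quadratic with $-(u-u')^\top\nabla^2f\,(u-u')\le C$ for all $u,u'\in\cK$. With $O(1+C/\zeta)$ gradient evaluations and calls to $\PU$, one finds $u\in\cK$ such that $\nabla f(u)\cdot(u'-u)\le\zeta$ for all $u'\in\cK$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\max\{L_0,2/\mu\}$. Since $2/\mu=40r^2/\epsilon$, we have $L\ge18r/\epsilon'$.

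We first check that Lemma~\ref{lem:chain} applies. The function $\psi$ in \eqref{eq:psi} is $\mu$-strongly convex, it is even because $\cK=-\cK$, and $\nabla\psi(y)=Fu(y)+\mu y$. Adding the optimality conditions at two points $y$ and $\tilde y$ gives
\[
\mu|Fu(y)-Fu(\tilde y)|^2\le(y-\tilde y)\cdot(Fu(y)-Fu(\tilde y)).
\]
Hence $\nabla\psi$ is $(\mu^{-1}+\mu)$-Lipschitz. So $\psi$ is $L$-regular, and so is each $\psi(\sqrt\Lambda\,\cdot)/\Lambda$. Lemma~\ref{lem:fw} applies to $f_y$ with $C=O(1)$ for every $y$. With $\zeta=\mu\delta^2/2$, strong concavity shows that its output $\hat u$ satisfies $|\hat u-u(y)|^2+|F\hat u-Fu(y)|^2\le\delta^2$. This implements both the gradient evaluations and line~4 of the algorithm.

Assume $\OPT>\sigma$. Then $x_\star\cdot y_\star=\OPT-\tau\in(0,2r]$, so one of the values tried satisfies $x_\star\cdot y_\star\le\Lambda\le x_\star\cdot y_\star+\mu$. The vectors $x_\star/\sqrt\Lambda$ and $y_\star/\sqrt\Lambda$ have norm at most $2\sqrt{r/\mu}\le L$ and inner product at most $1$. By Lemma~\ref{lem:chain}, a round with this $\Lambda$ yields
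\begin{equation}\label{eq:good}
(x_\star-\nabla\psi(y))\cdot(y_\star-y)\le\epsilon'\Lambda
\end{equation}
with probability at least $(\epsilon')^{r/2}/H\ge\epsilon^{r/2}/(2H)$. Take $T=\lceil4H\epsilon^{-r/2}\rceil$. Then some round satisfies \eqref{eq:good} with probability at least $1-e^{-2}$, and the number of steps is as claimed.

Consider such a round and let $u=u(y)$. We use the inequality $a\cdot(b-a)\le|b|^2/4$. The optimality of $u$ gives
\[
(F^\top y-\sigma u)\cdot(u_\star-u)\le\mu\,u\cdot(u_\star-u)+\mu\,Fu\cdot(x_\star-Fu)\le\mu(\tfrac14+r),
\]
and \eqref{eq:good} gives
\[
(x_\star-Fu)\cdot(y_\star-y)\le\epsilon'\Lambda+\mu\,y\cdot(y_\star-y)\le\epsilon'(\OPT-\tau)+\mu(\tfrac12+\tfrac r4).
\]
By \eqref{eq:split}, replacing $u$ by $\hat u$ changes $u^\top Av_\star$ by at most $\mu(\sqrt r+1)$. These three terms in $\mu$ add up to at most $4r\mu\le\xi\,\OPT$. Lemma~\ref{lem:residual}, with $\tau\le\sigma$ and $\epsilon'\le\frac12$, now yields
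\begin{equation}\label{eq:final}
\OPT-\hat u^\top Av_\star\le(\epsilon'+\xi)\OPT+\frac\sigma2+\Bigl(\frac12-\epsilon'\Bigr)\tau\le\epsilon\,\OPT+(1-\epsilon+\xi)\sigma .
\end{equation}
The pair $\Round(\hat u)$, and therefore the output, has value at least $\hat u^\top Av_\star$.
\end{proof}

\section{Beyond Sparsity: Structured CCA}

Our algorithms, like SpanCCA, see the constraints only through $\PU$ and $\PV$. Any constraint on the support of a unit vector is sign-symmetric. Theorem~\ref{thm:main} therefore covers group, tree and path sparsity whenever the projection is available, and Theorem~\ref{thm:simple}(a) also covers constraints such as nonnegativity. At this level of generality the guarantee is essentially the best possible.

\begin{theorem}\label{thm:lower}
Let $r\ge2$, $\epsilon\in(0,1)$, $\sigma\in[0,1)$ and $\kappa>0$. There are a matrix $A$ with $\sigma_{r+1}=\sigma$ and a family of symmetric compact sets of unit vectors $\cU=\cV$, each with $\OPT=1$, for which the following holds. Suppose that a randomized algorithm knows $A$, accesses the sets through their oracles, and on every member of the family returns with probability at least $2/3$ a feasible pair of value greater than
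\[
(1-\epsilon)(\OPT-\sigma_{r+1})+\kappa .
\]
Then it makes at least $\frac13\epsilon^{-(r-1)/2}$ oracle calls in the worst case.
\end{theorem}

The proof is in Appendix~\ref{app:hardness}. Take $\sigma=0$ and let the accuracy parameter of the theorem decrease to $\epsilon$. This shows that a $(1-\epsilon)$-approximation at rank $r$ needs $\frac13\epsilon^{-(r-1)/2}$ calls, so Corollary~\ref{cor:uniform} is tight.

Next, suppose that an algorithm guarantees $(1-\epsilon)\OPT-c\,\sigma_{r+1}$ with $0\le c<1-\epsilon$. Apply the theorem with $1-\sigma=\kappa=(1-\epsilon-c)/3$ and an arbitrarily small accuracy parameter. It follows that the number of calls is not bounded by any function of $r$, $\epsilon$ and $c$.

The analysis also has a geometric consequence. For symmetric bodies and fixed $\epsilon$, it replaces the factor $C^r$ of \cite{nnr} by $e^{o(r)}$.

\begin{corollary}
For every origin-symmetric convex body $K\subset\R^r$ and $\epsilon\in(0,\frac12]$, there is a polytope $P$ with at most $\epsilon^{-r/2}\exp(O(r^{2/3}\log^3(r/\epsilon)))$ vertices such that $(1-\epsilon)K\subseteq P\subseteq K$.
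\end{corollary}

\begin{proof}
Scale $K$ into the unit ball. Take $A=I_r$ and $\cU=K$, and let $\cV$ be a small multiple of the polar of $K$. Every boundary point of $\cV$ belongs to an optimal pair. Choose $\Lambda$ uniformly from its grid and run one round. The law of $\hat u$ does not depend on the optimal pair used in the analysis. By \eqref{eq:final}, it gives mass at least $p=\epsilon^{r/2}/(2H\lceil2r/\mu\rceil)$ to every halfspace $\{u:u\cdot v\ge(1-\epsilon)\max_{u'\in K}u'\cdot v\}$. By the net theorem \cite{hw}, some $O((r/p)\log(2r/p))$ points of $K$ meet all halfspaces of mass at least $p$. Let $P$ be their convex hull.
\end{proof}

\section{Discussion}

For bilinear maximization with projection oracles and a symmetric constraint, a budget of $\epsilon^{-r/2}$ calls buys the value $(1-\epsilon)(\OPT-\sigma_{r+1})$, up to lower-order terms, and in the worst case no more.

Two questions remain. The first is whether the factor $H$ can be made polynomial. Most of it comes from the nested simulation of the chain, and we have not evaluated the algorithms empirically. The second concerns the explicit sets \eqref{eq:sparse}. Theorem~\ref{thm:lower} applies to methods that work for all constraints, and it does not exclude a better algorithm that exploits sparsity itself.

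\appendix

\section{Hardness}\label{app:hardness}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $t\in(0,\frac12]$ with $2t^2\le\min\{\kappa,\epsilon(1-\sigma)\}$, and an integer $N\ge t^{-2}\epsilon^{-(r-1)/2}$. On $\R^r\times\R^N\times\R$, let
\[
A=\operatorname{diag}(\lambda I_r,\ \sigma I_N,\ 0),\qquad\lambda=\sigma+(1-\sigma)/t^2 .
\]
Let $\mathcal W$ consist of the unit vectors $(w_1,w_2,w_3)$ with $|w_1|\le t\sqrt{1-\epsilon}$ and $|w_2|\le t$. For uniformly random unit vectors $a\in\R^r$ and $b\in\R^N$, put
\[
w_\star=(ta,\sqrt{1-t^2}\,b,0),\qquad\cU=\cV=\mathcal W\cup\{\pm w_\star\}.
\]
We have $w_\star^\top Aw_\star=1$, while every $w\in\mathcal W$ satisfies
\[
w^\top Aw\le(1-\epsilon)\lambda t^2+\sigma t^2\le(1-\epsilon)(1-\sigma)+2t^2\le1 .
\]
Since $A$ is positive semidefinite, the Cauchy--Schwarz inequality shows that $\OPT=1$ and that a successful output must contain $w_\star$ or $-w_\star$.

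Fix an oracle for $\mathcal W$, and let the oracle for $\cU$ agree with it unless one of $\pm w_\star$ is strictly better. For a query $c=(c_1,c_2,c_3)$,
\[
\max_{w\in\mathcal W}c\cdot w\ge t\sqrt{1-\epsilon}\,|c_1|+t|c_2| .
\]
So the two oracles can differ only if $|c_1\cdot a|>\sqrt{1-\epsilon}\,|c_1|$ or $|c_2\cdot b|>t|c_2|$. For fixed $c$, the second event has probability at most $1/(Nt^2)\le\epsilon^{(r-1)/2}$ by Chebyshev's inequality. The first has probability at most
\[
\frac{\int_0^\epsilon x^{(r-3)/2}(1-x)^{-1/2}\,dx}{\int_0^1x^{(r-3)/2}(1-x)^{-1/2}\,dx}\le\epsilon^{(r-1)/2},
\]
as the substitution $x=\epsilon x'$ in the numerator shows.

Let the algorithm make at most $q$ calls. Fix its random choices and run it, for at most $q$ calls, with the oracle for $\mathcal W$. The queries and the output of this run do not depend on $w_\star$, so the output contains $\pm w_\star$ with probability zero. The true run differs from this one with probability at most $2q\epsilon^{(r-1)/2}$. Averaging over the random choices gives $2q\epsilon^{(r-1)/2}\ge2/3$.
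\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:normalize}}

The span of $F\cU$ is found with $r$ calls. At each call, maximize over $F\cU$ in a nonzero direction orthogonal to all points found and all directions discarded so far. If the maximum is positive, we obtain a new independent point. If it is zero, the direction is orthogonal to $F\cU$ by symmetry, and we discard it. Let $d$ be the dimension of the span.

Awerbuch and Kleinberg \cite{ak} show the following. Given a linear optimization oracle for a compact set spanning a $d$-dimensional space, one can find in polynomial time, with $O(d^2\log(2d))$ calls, a basis inside the set in which every point of the set has coefficients in $[-2,2]$. Let $Fu_1,\dots,Fu_d$, with $u_i\in\cU$, be such a basis, and let $B$ be the matrix with these columns.

Replace $F$ by $B^+F$, where $B^+$ is the pseudoinverse, and $G$ by $B^\top G$. Pad both with zero rows so that they have $r$ rows. This preserves $Fu\cdot Gv$ for $u\in\cK$, and now $\|Fu\|_\infty\le2$ on $\cK$. The nonzero coordinates of $Gv$ have the form $u_i^\top(A-E)v$. By symmetry they are at most $\OPT+\sigma$ in absolute value.

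With $2r$ further calls compute $M=\max\{\sigma,\max_{v\in\cV}\|Gv\|_\infty\}$. If $M=0$, then $\OPT=\sigma=0$ and we are done. Otherwise divide $A$, $G$, $E$ and $\sigma$ by $M$. If $\OPT>\sigma$, then $M\le2\,\OPT$ before the division, which gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Throughout, $L_0$ is taken large enough for the numerical inequalities used. Write
\[
Q(y)=(\nabla\psi(y)-x_\star)\cdot(y-y_\star).
\]

\paragraph{The chain.} Set
\begin{gather*}
w=\frac{\epsilon}{6r},\qquad \eta=\epsilon-3w,\qquad \gamma=r^{-1/3},\qquad g=1+\gamma,\qquad \theta=\frac1{1+g},\qquad \alpha=(1-\theta)r,\\
D=1+\Bigl\lceil\frac{16\log L}{\log g}\Bigr\rceil,\qquad
\beta_j=\frac{r(1-g^{1-D})}{\gamma(1-\eta)}\,g^{j+1}\quad(0\le j<D).
\end{gather*}
We have $w\ge3/L$, $\beta_j\ge1$, $\beta_{D-1}\ge L^{16}$ and $g^{D-1}\le2L^{16}$. Also $D=O(r^{1/3}\log L)$ and $17\le D\le L$. The weight $\theta$ is chosen so that
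\begin{equation}\label{eq:weights}
\theta\beta_j=(1-\theta)\beta_{j-1}.
\end{equation}
Let $\psi_D=\psi$, and for $j=D-1,\dots,0$ define
\[
\psi_j(s)=\frac1{\beta_j}\log\int_{\R^r}e^{\beta_j(s\cdot t-\psi_{j+1}(t))}\,dt,\qquad
k_j(s,t)=e^{\beta_j(s\cdot t-\psi_j(s)-\psi_{j+1}(t))}.
\]
Each $k_j(s,\cdot)$ is a probability density. Each $\psi_j$ is $L$-regular by Lemma~\ref{lem:gibbs}(a). The chain starts at $z_0=0$ and draws $z_{j+1}$ from $k_j(z_j,\cdot)$. It does not depend on $x_\star$ or $y_\star$.

We bound $\Pr[Q(z_D)\le\eta+2w]$ from below by comparison with chains that are steered toward $x_\star$ and $y_\star$. Afterwards we show how to simulate $z_D$.

\paragraph{Step 1: a change of measure.} Let $\bar z_j=y_\star$ if $D-j$ is even, and $\bar z_j=x_\star$ otherwise. For $\rho\in(0,1]$ put
\[
m_j=1-(1-\rho)\frac{1-g^{-j}}{1-g^{1-D}}\qquad(0\le j<D).
\]
Thus $m_0=1$, $m_{D-1}=\rho$, and
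\begin{equation}\label{eq:diff}
m_{j-1}-m_j=\frac{(1-\rho)\gamma g^{-j}}{1-g^{1-D}} .
\end{equation}
Let $c_0=c_D=1$ and $c_j=m_j/m_{j-1}\in(0,1]$ for $0<j<D$. For a path $z=(z_1,\dots,z_D)$, with $z_0=0$, define
\[
\Delta_j=z_j-\bar z_j,\qquad z_j'=\bar z_j+c_j\Delta_j,\qquad P_\rho(z)=\prod_{j=0}^{D-1}k_j(z_j',z_{j+1}).
\]
The density $P_\rho$ describes a chain that moves its state toward the target before each transition. We write $\Pr_\rho$ for its law. The original chain is the case $\rho=1$, with density $P(z)=\prod_jk_j(z_j,z_{j+1})$ and law $\Pr$. Put
\[
q_0=\Delta_0\cdot\Delta_1,\qquad q_1=c_{D-1}\Delta_{D-1}\cdot\Delta_D=(z'_{D-1}-x_\star)\cdot(z_D-y_\star).
\]
We claim the exact identity
\begin{equation}\label{eq:identity}
P(z)^\theta\,P(z')^{1-\theta}=P_\rho(z)\exp\Bigl(-\frac{\alpha(1-\rho)}{1-\eta}\Bigl(q_0-\frac{q_1}{\rho}\Bigr)\Bigr).
\end{equation}

To prove it, expand $\theta\log P(z)+(1-\theta)\log P(z')-\log P_\rho(z)$. The terms in $\psi_0$ and $\psi_D$ cancel, because $z_0'=z_0$ and $z_D'=z_D$. For $0<j<D$, the terms in $\psi_j$ are
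\[
-(\beta_{j-1}+\beta_j)\bigl(\theta\psi_j(z_j)+(1-\theta)\psi_j(z_j')\bigr)+\beta_{j-1}\psi_j(z_j)+\beta_j\psi_j(z_j'),
\]
and they cancel by \eqref{eq:weights}. What remains is the sum over $0\le j<D$ of
\begin{multline*}
\beta_j\bigl(\theta z_j\cdot z_{j+1}+(1-\theta)z_j'\cdot z_{j+1}'-z_j'\cdot z_{j+1}\bigr)\\
=\beta_j\theta(1-c_j)\,\Delta_j\cdot\bar z_{j+1}-\beta_j(1-\theta)(1-c_{j+1})\,\Delta_{j+1}\cdot\bar z_j+\lambda_j\,\Delta_j\cdot\Delta_{j+1},
\end{multline*}
where $\lambda_j=\beta_j(\theta+(1-\theta)c_jc_{j+1}-c_j)$. The terms linear in $\Delta$ telescope to zero, by \eqref{eq:weights}, $\bar z_{j-1}=\bar z_{j+1}$ and $c_0=c_D=1$. For $0<j<D-1$, equation \eqref{eq:diff} and $\theta g=1-\theta$ give
\[
\lambda_j=\frac{\beta_j}{m_{j-1}}\bigl(\theta(m_{j-1}-m_j)-(1-\theta)(m_j-m_{j+1})\bigr)=0 .
\]
Finally, $\beta_0\theta\gamma/(1-g^{1-D})=\alpha/(1-\eta)$, so \eqref{eq:diff} gives
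\begin{align*}
\lambda_0&=-\beta_0(1-\theta)(m_0-m_1)=-\frac{\alpha(1-\rho)}{1-\eta},\\
\lambda_{D-1}&=c_{D-1}\beta_{D-1}\theta\,\frac{m_{D-2}-m_{D-1}}{m_{D-1}}=\frac{c_{D-1}}{\rho}\cdot\frac{\alpha(1-\rho)}{1-\eta}.
\end{align*}
This proves \eqref{eq:identity}.

The affine bijection $z\mapsto z'$ fixes $z_D$ and has Jacobian $\prod_jc_j^r=\rho^r$. Let $S\subseteq\R^r$ be a Borel set. By H\"older's inequality, the integral of the left side of \eqref{eq:identity} over $\{z_D\in S\}$ is at most $\rho^{-\alpha}\Pr[z_D\in S]$. Restricting the right side to $q_0\le1$ and $q_1\ge\eta$, we obtain
\begin{equation}\label{eq:compare}
\Pr\nolimits_\rho[z_D\in S,\ q_0\le1,\ q_1\ge\eta]\le e^{\alpha\phi(\rho)}\Pr[z_D\in S],
\end{equation}
where
\[
\phi(\rho)=\frac{(1-\rho)(1-\eta/\rho)}{1-\eta}-\log\rho,\qquad
\phi'(\rho)=\frac{(\eta-\rho)(1+\rho)}{(1-\eta)\rho^2}.
\]
The maximum of $\phi$ is $\phi(\eta)=\log(1/\eta)$. Hence
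\begin{equation}\label{eq:phi}
e^{\alpha\phi(\rho)}\le\eta^{-\alpha}\ \text{ for all }\rho,\qquad e^{\alpha\phi(\rho)}\to0\ \text{ as }\rho\to0 .
\end{equation}

\paragraph{Step 2: replacing $q_1$ by $Q(z_D)$.} Since $\nabla\psi(0)=0$, we have $|\nabla\psi(y_\star)-x_\star|\le2L^2$. Strong convexity gives $Q(y)\ge|y-y_\star|^2/L-2L^2|y-y_\star|$. In particular,
\begin{equation}\label{eq:far}
Q(y)\ge L^2|y-y_\star|\qquad\text{whenever }|y-y_\star|>3L^3 .
\end{equation}
Under $\Pr_\rho$ and given the past, $z_D$ has density $k_{D-1}(z'_{D-1},\cdot)$. Apply Lemma~\ref{lem:gibbs}(b) with $p=L^2$. The $p$-th moment of $|\nabla\psi(z_D)-z'_{D-1}|$ is at most $(L\sqrt{2L^3/L^{16}})^p\le L^{-5p}$. By Markov's inequality, except with probability $L^{-L^2}$,
\[
|Q(z_D)-q_1|=|(\nabla\psi(z_D)-z'_{D-1})\cdot(z_D-y_\star)|\le L^{-4}|z_D-y_\star| .
\]
When this holds, $Q(z_D)\ge\eta+w$ implies $q_1\ge\eta$. Indeed, if $|z_D-y_\star|\le3L^3$, the difference is at most $3/L\le w$, and otherwise \eqref{eq:far} gives $q_1\ge1$. So \eqref{eq:compare} yields
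\begin{equation}\label{eq:compare2}
\Pr\nolimits_\rho[z_D\in S,\ q_0\le1,\ Q(z_D)\ge\eta+w]\le e^{\alpha\phi(\rho)}\Pr[z_D\in S]+L^{-L^2}.
\end{equation}

\paragraph{Step 3: choosing $\rho$.} We prove that
\begin{equation}\label{eq:hit}
\Pr[Q(z_D)\le\eta+2w]\ge\eta^\alpha L^{-O(D)} .
\end{equation}
We may assume that the left side is less than $1/16$. By \eqref{eq:phi}, fix $\rho_0\in(0,1)$ with $e^{\alpha\phi(\rho_0)}\le1/16$. The idea is that $Q(z_D)$ must cross the interval $[\eta+w,\eta+2w]$ as $\rho$ moves from $1$ to $\rho_0$.

Lemma~\ref{lem:gibbs}(c) provides independent random $L$-Lipschitz maps $\Phi_0,\dots,\Phi_{D-1}$ such that $\Phi_j(s)$ has density $k_j(s,\cdot)$. The recursion $z_{j+1}(\rho)=\Phi_j(z_j'(\rho))$ realizes all the laws $\Pr_\rho$ on one probability space. The point $z_1=\Phi_0(0)$ does not depend on $\rho$ and has a symmetric law. Since $q_0=x_\star\cdot y_\star-\bar z_0\cdot z_1$, we have $q_0\le1$ with probability at least $1/2$.

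Let $\mathcal G$ be the event that
\[
q_0\le1,\qquad\max_j|\Phi_j(0)|\le L^2,\qquad Q(z_D(1))>\eta+2w,\qquad Q(z_D(\rho_0))<\eta+w .
\]
By Lemma~\ref{lem:gibbs}(b), $\E|\Phi_j(0)|^2\le L^2$, so the second condition fails with probability at most $D/L^2\le1/L$. The third fails with probability at most $1/16$ by assumption. By \eqref{eq:compare2} with $S=\R^r$, the probability that the first holds and the fourth fails is at most $1/16+L^{-L^2}$. Hence $\mathcal G$ has probability at least $1/4$.

We next bound the speed of the crossing on $\mathcal G$. We have $|z_{j+1}|\le L^2+L\max\{|z_j|,L\}$, so $|z_j(\rho)|\le L^{3j}$ for all $\rho$. Each $m_j$ is affine in $\rho$ with slope in $[0,1]$. For $0<j<D$ we have $m_{j-1}\ge\gamma g^{1-D}\ge L^{-17}$, so $c_j$ is $L^{17}$-Lipschitz in $\rho$. If $\ell_j$ denotes the Lipschitz constant of $\rho\mapsto z_j(\rho)$, then
\[
\ell_0=0,\qquad \ell_{j+1}\le L\bigl(\ell_j+L^{17}(L^{3j}+L)\bigr).
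\]
It follows that on $\mathcal G$ the function $\rho\mapsto Q(z_D(\rho))$ is $\ell$-Lipschitz, for a deterministic $\ell=L^{O(D)}$.

On $\mathcal G$, therefore, the set of $\rho\in[\rho_0,1]$ with $Q(z_D(\rho))\in[\eta+w,\eta+2w]$ has measure at least $w/\ell$. By Fubini's theorem, some fixed $\rho$ satisfies
\[
\Pr\nolimits_\rho[q_0\le1,\ \eta+w\le Q(z_D)\le\eta+2w]\ge\frac{w}{4\ell}.
\]
Since $D\le L$, we have $L^{-L^2}\le w/(8\ell)$. Now \eqref{eq:compare2} with $S=\{Q\le\eta+2w\}$, together with \eqref{eq:phi}, gives $\Pr[z_D\in S]\ge\eta^\alpha w/(8\ell)$. This proves \eqref{eq:hit}.

\paragraph{Step 4: simulation.} We use Lemma~\ref{lem:simulate} and its notation, with $p=L^2$. Put $\delta_D=L^{-12D}$ and $\delta_j=L^{6(D-j)}\delta_D$. By hypothesis there is a $\delta_D$-accurate routine for $\nabla\psi_D$ that takes $L^{O(D)}$ steps. Lemma~\ref{lem:simulate}(b) turns a $\delta_{j+1}$-accurate routine for $\nabla\psi_{j+1}$ into a $\delta_j$-accurate routine for $\nabla\psi_j$, and multiplies the cost by $L^{O(D)}$. So each of these routines takes $L^{O(D^2)}$ steps, and so does each approximate transition $\hat\Phi_j$ from Lemma~\ref{lem:simulate}(a).

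The sampler sets $\hat z_0=0$ and $\hat z_{j+1}=\hat\Phi_j(\hat z_j)$, with fresh randomness for each $j$, and outputs $y=\hat z_D$. Couple it with the exact chain $z_{j+1}=\Phi_j(z_j)$. Lemma~\ref{lem:gibbs}(b) and induction give $1+\|z_j\|_p\le L^{3j}$. The errors $e_j=\|\hat z_j-z_j\|_p$ therefore satisfy
\[
e_{j+1}\le Le_j+L^5\delta_{j+1}(L^{3j}+e_j)\le2Le_j+L^{9D}\delta_D .
\]
Thus $e_D\le L^{11D}\delta_D\le L^{-7}$. By Markov's inequality, $|y-z_D|\le L^{-6}$ except with probability $L^{-L^2}$.

If $Q(z_D)\le\eta+2w$, then $|z_D-y_\star|\le3L^3$ by \eqref{eq:far}. A displacement of length at most $L^{-6}$ then changes $Q$ by at most $8L^{-2}\le w$. As $\eta+3w=\epsilon$, inequality \eqref{eq:hit} gives
\[
\Pr[Q(y)\le\epsilon]\ge\eta^\alpha L^{-O(D)}-L^{-L^2}.
\]
The first term is at least $L^{-O(L)}$, so the second can be absorbed into it. Finally, $\eta=\epsilon(1-\frac1{2r})$ and $\alpha\le\min\{r,\ r/2+r^{2/3}\}$, so $\eta^\alpha\ge\frac12\epsilon^{r/2}L^{-r^{2/3}}$. Both the loss $L^{r^{2/3}+O(D)}$ and the cost $L^{O(D^2)}$ are $\exp(O(r^{2/3}\log^3L))$. \qed

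\subsection{Proof of Theorem~\ref{thm:simple}}

Suppose that \eqref{eq:split} holds with $|Fu|\le R$ on $\cK$, $|Gv|\le R$ on $\cV$, and $\sigma\le R^2$, where $R>0$. We show how to reach $\OPT-\epsilon R^2-\sigma$ in $O(r^2\epsilon^{-r/2-1})$ steps. As before, let $\xi=\epsilon/(2r)$ and $\epsilon'=\epsilon-\xi$.

In each round, draw $z$ uniformly from the ball of radius $R\sqrt{1-\epsilon'}$ about the origin of $\R^r$. Apply Lemma~\ref{lem:fw} to
\[
f(u)=-\tfrac12|Fu-2z|^2-\tfrac\sigma2|u|^2,
\]
with $C=8R^2$ and $\zeta=\xi R^2$, and record $\Round(u)$ for the resulting point $u$. This takes $O(r/\epsilon)$ steps.

Put $y=2z-Fu$. Then $\nabla f(u)=F^\top y-\sigma u$, so Lemma~\ref{lem:residual} applies. With $z_\star=(x_\star+y_\star)/2$, the inequality $a\cdot b\le|a+b|^2/4$ gives
\[
(x_\star-Fu)\cdot(y_\star-y)\le|z_\star-z|^2 .
\]
By Lemma~\ref{lem:lens}, the right side is at most $\epsilon'R^2$ with probability at least $\epsilon^{r/2}/(16r)$. In that case the recorded pair has value at least $\OPT-\epsilon R^2-\sigma$. So $O(r\epsilon^{-r/2})$ rounds suffice.

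For (a), take $R^2=\sigma_1$; the case $A=0$ is trivial. For (b), we may assume $\OPT>\sigma$. Apply Lemma~\ref{lem:normalize} and replace $F$ and $G$ by $F/\sqrt2$ and $\sqrt2\,G$. We may then take $R^2=2r\le4r\,\OPT$, and we run the procedure with $\epsilon/(4r)$ in place of $\epsilon$. \qed

\section{Auxiliary Lemmata}

The facts in this section are standard, and we prove them in the form needed. For a random vector $Z$, write $\|Z\|_p=(\E|Z|^p)^{1/p}$. Let $\varphi$ be $L$-regular, with $L\ge\max\{L_0,r\}$, and let $\beta\ge1$. Let $\pi_s$ be the law with density proportional to $e^{\beta(s\cdot t-\varphi(t))}$, and let $\varphi^\circ(s)=\beta^{-1}\log\int e^{\beta(s\cdot t-\varphi(t))}\,dt$.

\begin{lemma}\label{lem:gibbs}
\begin{enumerate}
\item[(a)] The function $\varphi^\circ$ is $L$-regular, and $\nabla\varphi^\circ(s)$ is the mean of $\pi_s$.
\item[(b)] Let $t_s$ solve $\nabla\varphi(t_s)=s$. Then $|t_s|\le L|s|$. For $Z\sim\pi_s$ and $p\ge2$, we have $\|Z-t_s\|_p\le\sqrt{L(r+p)/\beta}$.
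\item[(c)] There is a random $L$-Lipschitz map $\Phi:\R^r\to\R^r$ with $\Phi(s)\sim\pi_s$ for every $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V(t)=\beta(\varphi(t)-s\cdot t)$ and $Z\sim\pi_s$.

(a) The function $\varphi^\circ$ is even, and differentiation gives $\nabla\varphi^\circ(s)=\E Z$ and $\nabla^2\varphi^\circ(s)=\beta\operatorname{Cov}Z$. Since $V$ is $(\beta/L)$-strongly convex, the Brascamp--Lieb inequality \cite{bl} gives $\operatorname{Cov}Z\preceq(L/\beta)I$. For a unit vector $e$, integration by parts gives $\operatorname{Cov}(e\cdot Z,\partial_eV(Z))=1$ and $\E(\partial_eV(Z))^2=\E\,\partial_e^2V(Z)\le\beta L$. By Cauchy--Schwarz, $\operatorname{Var}(e\cdot Z)\ge1/(\beta L)$.

(b) The bound on $t_s$ follows from strong convexity and $\nabla\varphi(0)=0$. With $Y=Z-t_s$, strong convexity and integration by parts give
\[
\frac\beta L\,\E|Y|^p\le\E\bigl[|Y|^{p-2}\,Y\cdot\nabla V(Z)\bigr]=(r+p-2)\,\E|Y|^{p-2}\le(r+p)\|Y\|_p^{p-2}.
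\]

(c) Let $W$ be a two-sided Brownian motion. Let $Z^{s,n}$ be the solution of
\begin{equation}\label{eq:sde}
dZ_t=(s-\nabla\varphi(Z_t))\,dt+\sqrt{2/\beta}\,dW_t
\end{equation}
started from $0$ at time $-n$. The distance $d_t$ between two solutions with parameters $s$ and $\tilde s$, driven by the same $W$, satisfies $\dot d_t\le-d_t/L+|s-\tilde s|$ for almost every $t$. Hence $s\mapsto Z_t^{s,n}$ is $L$-Lipschitz. For the same reason, $\E|Z_t^{s,n+1}-Z_t^{s,n}|$ decays geometrically in $n$.

So, almost surely, $Z^s_t=\lim_nZ_t^{s,n}$ exists for all rational $s$, and then for all $s$. The limit is a stationary solution of \eqref{eq:sde}. The law $\pi_s$ is invariant for \eqref{eq:sde}, and by contraction it is the only invariant law. Take $\Phi(s)=Z_0^s$.
\end{proof}

Now fix $p=L^2$. Call a randomized routine $\Gamma$ \emph{$\delta$-accurate} for $\nabla\varphi$ if $\|\Gamma(t)-\nabla\varphi(t)\|_p\le\delta(1+|t|)$ for all $t$, with fresh randomness at each call.

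\begin{lemma}\label{lem:simulate}
Let $\Gamma$ be $\delta$-accurate for $\nabla\varphi$, where $\delta\le1/(2L)$.
\begin{enumerate}
\item[(a)] Given $s$, at most $\delta^{-4}$ calls produce a point $\hat\Phi(s)$. The procedure can be coupled with the map $\Phi$ so that $\|\hat\Phi(s)-\Phi(s)\|_p\le L^5\delta(1+|s|)$ for every $s$.
\item[(b)] At most $2\delta^{-6}$ calls give an $L^6\delta$-accurate routine for $\nabla\varphi^\circ$.
\end{enumerate}
In both cases the additional work is $O(r)$ operations per call.
\end{lemma}

\begin{proof}
(a) Let $h=\delta^2$ and $N=\lceil2L\delta^{-2}\log(1/\delta)\rceil\le\delta^{-4}$. Start at $\hat Z_0=0$, iterate
\[
\hat Z_{i+1}=\hat Z_i+h(s-\Gamma(\hat Z_i))+\sqrt{2h/\beta}\,\chi_i
\]
with independent standard Gaussian vectors $\chi_i$, and return $\hat\Phi(s)=\hat Z_N$. For the coupling, let $\sqrt h\,\chi_i$ be the increment of $W$ over $[(i-N)h,(i+1-N)h]$.

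Put $b=1+|s|$. By Lemma~\ref{lem:gibbs}(b), the stationary solution satisfies $1+\|Z_t^s\|_p\le L^2b$ and $\|s-\nabla\varphi(Z_t^s)\|_p\le L^3$. Its increment over a time of at most $h$ thus has $p$-norm at most $hL^3+\sqrt{2h(r+p)}\le L^2\delta$. The map $t\mapsto t-h\nabla\varphi(t)$ is $(1-h/L)$-Lipschitz. Hence the errors $e_i=\|\hat Z_i-Z^s_{(i-N)h}\|_p$ satisfy
\[
e_{i+1}\le\Bigl(1-\frac hL\Bigr)e_i+h\delta(L^2b+e_i)+hL^3\delta\le\Bigl(1-\frac h{2L}\Bigr)e_i+2hL^3\delta b .
\]
Since $e_0\le L^2b$, we get $e_N\le L^2\delta b+4L^4\delta b\le L^5\delta b$.

(b) Average $M=\lceil\delta^{-2}\rceil$ independent copies of $\hat\Phi(s)$. By (a), the result is within $L^5\delta b$ in $p$-norm of the average of $M$ independent samples from $\pi_s$. By symmetrization and the Kahane--Khintchine inequality, an average of $M$ independent copies of a centered vector $Y$ has $p$-norm $O(\sqrt{p/M})\,\|Y\|_p$. By Lemma~\ref{lem:gibbs}(a,b), the average of the exact samples is therefore within $O(L^{5/2}\delta)$ of $\nabla\varphi^\circ(s)$. The total error is at most $L^6\delta b$.
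\end{proof}

\begin{lemma}\label{lem:lens}
Let $\epsilon\in(0,\frac12]$ and $z_\star\in\R^r$ with $|z_\star|\le1$. If $z$ is uniform in the ball of radius $\sqrt{1-\epsilon}$ about the origin, then $\Pr[|z-z_\star|^2\le\epsilon]\ge\epsilon^{r/2}/(8r)$.
\end{lemma}

\begin{proof}
The volume of the intersection of two balls does not increase as their centers move apart, so assume $|z_\star|=1$. The intersection contains the point $(1-\sqrt\epsilon)z_\star$. It also contains the disk orthogonal to $z_\star$ with center $(1-\epsilon)z_\star$ and radius $\sqrt{\epsilon(1-\epsilon)}$. So it contains their convex hull, a cone of height $\sqrt\epsilon-\epsilon$. The volumes $\omega_r$ of the unit balls satisfy $\omega_r\le2\omega_{r-1}$. The probability is thus at least
\[
\frac{\omega_{r-1}\,(\epsilon(1-\epsilon))^{(r-1)/2}\,(\sqrt\epsilon-\epsilon)}{r\,\omega_r\,(1-\epsilon)^{r/2}}\ge\frac{1-\sqrt\epsilon}{2r}\,\epsilon^{r/2}\ge\frac{\epsilon^{r/2}}{8r}. \qedhere
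\]
\end{proof}

\end{document}
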